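\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{exmp}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\MSC}{\mathcal{M}_{\text{SC}}}

\begin{document}
\title{A Direct Proof of the Peak Rate of Linear Error Correcting Delivery under Shared Cache Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded caching with shared caches, several users read from the same cache. Karat, Dey, Thomas and Rajan found the optimal peak rate of scalar linear error correcting delivery in this model, for the prefetching of Parrinello, \"Unsal and Elia and distinct worst case demands. Their proof passes through the theory of error correcting index codes. We give a short proof from the definitions, valid whenever there are at least as many files as users. It converts a classical error correcting code into a delivery scheme, and a delivery scheme for distinct demands into a classical code, without changing the length. No min-rank, independence number or binomial identity is needed, and both conversions also apply to nonlinear encoders.
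\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} lowers the load on a broadcast link by letting one transmission serve several users. Caches are filled in a placement phase, before the demands are known. In the delivery phase the server broadcasts sums of subfiles, from which each user removes the terms that it has stored.

Parrinello, \"Unsal and Elia \cite{PUE,PUE2} studied networks in which each cache serves an arbitrary number of users. Their scheme is known as the Shared Cache (SC) scheme. Delivery over a link that may corrupt up to $\delta$ transmissions was introduced in \cite{KTR}. Karat, Dey, Thomas and Rajan \cite{KDTR} combined the two models. Their main result \cite[Theorem~2]{KDTR} is that SC delivery followed by a shortest linear $\delta$-error correcting code has the least peak rate among scalar linear schemes for SC prefetching.

The proof in \cite{KDTR} rests on five steps.
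\begin{enumerate}
\item Delivery is written as an index coding problem, whose optimal linear length is a min-rank $\kappa$ \cite{DSC}.
\item The SC transmissions are counted round by round, and a binomial identity puts the total in closed form \cite[Section~IV-B and Appendix~VII-G]{PUE}. This bounds $\kappa$ from above.
\item A generalized independent set is constructed and counted. This bounds the generalized independence number $\alpha$ from below.
\item The two counts agree, and $\alpha\le\kappa$ \cite{KTR}, so $\alpha=\kappa$.
\item The $\alpha$-bound and the $\kappa$-bound of \cite{DSC} then give the optimal length in the presence of errors.
\end{enumerate}
The later treatment of decentralized prefetching in \cite{PR} takes the same route, and we know of no shorter published one.

Our proof starts from the reason why the two counts agree. If the demands at each cache are stacked into one vector, then every transmitted sum lies in the same space as its first term. A single message space therefore serves for both the scheme and the converse. For the scheme we form the sums, and for the converse we keep only their first terms. There are no counts to reconcile, and the parameters $\alpha$ and $\kappa$ are never needed.

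The contributions of this paper are the following.
\begin{itemize}
\item For SC prefetching and distinct demands, error correcting delivery is shown to need exactly the same length as classical coding of one message, with or without linearity (Section~\ref{sec:equiv}).
\item The main theorem of \cite{KDTR} is read off from this, for at least as many files as users. The sense in which its convex envelope is exact is made explicit (Section~\ref{sec:rate}).
\item Under the same assumptions, the argument also gives the optimal linear rate when several blocks are delivered jointly, and the equality $\alpha=\kappa$ of \cite[Theorem~1]{KDTR} (Section~\ref{sec:more}).
\end{itemize}

The objects used in the proof are not new. The sums are the SC transmissions of \cite{PUE}, which build on \cite{MaN}. Zero padding appears in \cite{MaN2}, and \cite[Remark~2]{PUE} views a cache as one user with several requests. The first terms form the independent set of \cite{KDTR}, which is the acyclic set of \cite[Lemma~2]{PUE2}, adapted there from \cite{WTP}. Running decoders one after another is a familiar converse technique \cite{BBJK,YMA}. Concatenating and restricting encoders are the ideas behind the two bounds of \cite{DSC}. Our contribution is the common message space and the shorter proof that it permits. None of these results is assumed below.

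Throughout, $\Fq$ is the field of order $q$, $[n]=\{1,\ldots,n\}$, and distance means Hamming distance. We write $N_q[k,d]$ for the least length of a $k$-dimensional linear code over $\Fq$ with minimum distance at least $d$, and set $N_q[0,d]=0$. For numbers $r_0,\ldots,r_\Lambda$, the function $Conv(r_t)$ is the lower convex envelope of the points $(t/\Lambda,r_t)$.

\section{Preliminaries and Background}
This section fixes the model, which is that of \cite{KDTR}.

\subsection{Shared Cache Prefetching}
A server holds a database of $N$ files $X^1,\ldots,X^N$. There are $K$ users and $\Lambda$ caches, and each cache stores a fraction $\gamma$ of the database. Every user reads exactly one cache. Cache $\lambda$ has $\cL_\lambda$ users, and the caches are numbered so that
$$\cL_1\ge\cL_2\ge\cdots\ge\cL_\Lambda .$$

Let $t=\Lambda\gamma\in\{0,1,\ldots,\Lambda\}$. In \emph{SC prefetching}, denoted by $\MSC$, file $X^i$ consists of subfiles $X^i_{\cT}$, one for each $t$-subset $\cT$ of $[\Lambda]$. Cache $\lambda$ stores $X^i_{\cT}$ if and only if $\lambda\in\cT$. As in \cite{KDTR}, each subfile and each transmission is one symbol of $\Fq$.

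A demand vector $\mathbf{d}\in[N]^K$ names the file wanted by each user and is known to all parties. The demands are \emph{distinct} if no two users want the same file. Such demands exist exactly when $N\ge K$. This is the regime of \cite{PUE}, and it is implicit in \cite{KDTR}, whose proof assigns each file to the one user demanding it.\footnote{Some such condition is necessary. For $N=1$, $\Lambda=2$, $\cL_1=\cL_2=2$, $t=1$ and $\delta=0$, the single transmission $X^1_{\{1\}}+X^1_{\{2\}}$ serves all users, whereas \eqref{eq:k} gives $k_t=2$.}

\subsection{Error Correcting Codes and Delivery Schemes}
Fix an integer $\delta\ge0$. A \emph{$\delta$-error correcting code} of length $n$ for $k$ symbols is a map $C:\Fq^k\to\Fq^n$ such that $s$ can be recovered from every word within distance $\delta$ of $C(s)$. Equivalently, distinct messages have images at distance at least $2\delta+1$. The least length of a linear such map is thus $N_q[k,2\delta+1]$.

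A \emph{$\delta$-error correcting delivery scheme} of length $n$ for $\mathbf{d}$ is a map $E$ from databases to $\Fq^n$, together with a decoder for each user. For every database $x$, the decoder must return the user's file when it is given the user's cache contents and any word within distance $\delta$ of $E(x)$. The scheme is \emph{linear} if $E$ is linear. Its \emph{rate} is $n$ divided by the number of symbols in a file. The \emph{peak rate} $R^*_{\text{worst}}(\MSC,\delta)$ is the maximum over $\mathbf{d}$ of the least rate of a linear scheme for $\mathbf{d}$.

\subsection{Memory Sharing}
In memory sharing, all files are cut into blocks in the same way. For each $t$ there are $m_t\ge0$ blocks of $\binom{\Lambda}{t}$ symbols, each placed by SC prefetching with parameter $t$. The file size $F$, the share $\theta_t$ of blocks of type $t$, and the cached fraction $\gamma$ are
$$F=\sum_t m_t\binom{\Lambda}{t},\quad \theta_t=\frac{m_t}{F}\binom{\Lambda}{t},\quad \gamma=\sum_t\theta_t\frac{t}{\Lambda}.$$
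Every rational probability vector $(\theta_t)$ arises in this way. The blocks are delivered \emph{separately} if each has its own $\delta$-error correcting delivery scheme.

\section{Delivery Schemes and Classical Codes}
\label{sec:equiv}
The theorem below contains the whole argument. Put
\begin{equation}
\label{eq:k}
k_t=\sum_{i=1}^{\Lambda-t}\cL_i\binom{\Lambda-i}{t}.
\end{equation}

\begin{thm}
\label{thm:equiv}
Consider SC prefetching with parameter $t$.
\begin{enumerate}
\item[(a)] For any demands, a $\delta$-error correcting code for $k_t$ symbols yields a $\delta$-error correcting delivery scheme of the same length.
\item[(b)] For distinct demands, a $\delta$-error correcting delivery scheme yields a $\delta$-error correcting code for $k_t$ symbols of the same length.
\end{enumerate}
Both constructions preserve linearity.
\end{thm}
\begin{IEEEproof}
Regard $V_\lambda=\Fq^{\cL_\lambda}$ as a subspace of $\Fq^{\cL_1}$ by appending zeros, so that $V_1\supseteq\cdots\supseteq V_\Lambda$. Let $W^\lambda_{\cT}\in V_\lambda$ list the subfiles with index $\cT$ demanded by the $\cL_\lambda$ users of cache $\lambda$. With $\cQ$ running over the $(t+1)$-subsets of $[\Lambda]$, take as message space
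$$S=\prod_{\cQ}V_{\min\cQ}.$$
Exactly $\binom{\Lambda-i}{t}$ sets $\cQ$ have minimum $i$, so $S\cong\Fq^{k_t}$.

(a) Let $C$ be a code on $S$. The sums
\begin{equation}
\label{eq:sum}
s_{\cQ}=\sum_{\mu\in\cQ}W^{\mu}_{\cQ\setminus\{\mu\}}\;\in V_{\min\cQ}
\end{equation}
form an element $s$ of $S$. The server sends $C(s)$, and every user recovers $s$. A user of cache $\lambda$ needs $W^\lambda_{\cT}$ only for $\lambda\notin\cT$. This vector is a term of $s_{\cT\cup\{\lambda\}}$. All the other terms have $\lambda$ in their index set, so the user finds them in its cache and subtracts them.

(b) Let $E$ be a delivery scheme. For $s\in S$, let $x(s)$ be the database in which
\begin{equation}
\label{eq:first}
W^{\min\cQ}_{\cQ\setminus\{\min\cQ\}}=s_{\cQ}\quad\text{for every }\cQ
\end{equation}
and all other subfiles are zero. Since the demands are distinct, no subfile is assigned twice. Put $C(s)=E(x(s))$, and let $y$ be within distance $\delta$ of $C(s)$. We recover $s$ from $y$ in steps $\lambda=1,\ldots,\Lambda$, where step $\lambda$ finds the $s_{\cQ}$ with $\min\cQ=\lambda$.

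Cache $\lambda$ stores $s_{\cQ}$ only if $\lambda\in\cQ\setminus\{\min\cQ\}$, which forces $\min\cQ<\lambda$. Its entire contents are therefore known before step $\lambda$. So we can run the decoders of its users on $y$. They return every $W^\lambda_{\cT}$, and by \eqref{eq:first} these include every $s_{\cQ}$ with $\min\cQ=\lambda$.

Each construction composes the given encoder with a linear map, so linearity is preserved.
\end{IEEEproof}

\begin{exmp}
\label{ex:one}
We use the system of \cite[Example~1]{KDTR}, with $N=K=8$, $\Lambda=4$ and $t=2$. The caches serve the users $\{1,2,3\}$, $\{4,5\}$, $\{6,7\}$ and $\{8\}$, and user $i$ demands $X^i$. Then $S=V_1\times V_1\times V_1\times V_2$ has dimension $11$, and \eqref{eq:sum} reads
{\small
\begin{align*}
s_{123}&=(X^1_{23}+X^4_{13}+X^6_{12},\;X^2_{23}+X^5_{13}+X^7_{12},\;X^3_{23}),\\
s_{124}&=(X^1_{24}+X^4_{14}+X^8_{12},\;X^2_{24}+X^5_{14},\;X^3_{24}),\\
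s_{134}&=(X^1_{34}+X^6_{14}+X^8_{13},\;X^2_{34}+X^7_{14},\;X^3_{34}),\\
s_{234}&=(X^4_{34}+X^6_{24}+X^8_{23},\;X^5_{34}+X^7_{24}).
\end{align*}}%
In part (b), eleven arbitrary symbols are written into the first terms of these eleven entries. Cache~1 then holds only zeros, and the decoders of users $1,2,3$ return $s_{123}$, $s_{124}$ and $s_{134}$. Cache~2 holds $s_{123}$, $s_{124}$ and zeros, so the decoders of users $4,5$ can be run next. They return $s_{234}$.
\end{exmp}

\section{Optimal Linear Error Correcting Delivery for the Worst Case Demand}
\label{sec:rate}
We now deduce the main theorem of \cite{KDTR}.

\begin{thm}
\label{thm:rate}
Let $N\ge K$. For SC prefetching with $\gamma=t/\Lambda$, the peak rate of linear $\delta$-error correcting delivery is
$$R^*_{\text{worst}}(\MSC,\delta)=r_t\triangleq\frac{N_q\big[\sum_{i=1}^{\Lambda-t}\cL_i\binom{\Lambda-i}{t},\,2\delta+1\big]}{\binom{\Lambda}{t}}.$$
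It is attained by encoding the sums \eqref{eq:sum} with a shortest linear $\delta$-error correcting code. Under memory sharing with separate linear delivery of the blocks, the least peak rate at every rational $\gamma\in[0,1]$ is $Conv(r_t)$.
\end{thm}
\begin{IEEEproof}
By Theorem~\ref{thm:equiv}(a), length $N_q[k_t,2\delta+1]$ suffices for every demand. By Theorem~\ref{thm:equiv}(b), no linear scheme for distinct demands is shorter. Dividing by the file size gives $r_t$.

Applied to each block, this shows that separate delivery has peak rate $\sum_t\theta_tr_t$. The minimum of this sum over probability vectors with $\sum_t\theta_t\,t/\Lambda=\gamma$ is the envelope at $\gamma$. It is attained with at most two nonzero weights, and these are rational when $\gamma$ is.
\end{IEEEproof}

If nonlinear schemes are allowed, the same proof applies with $N_q[k_t,2\delta+1]$ replaced by the least length of a $q$-ary code with $q^{k_t}$ words and minimum distance at least $2\delta+1$.

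In \cite{KDTR} the values $r_t$ and their envelope are stated in one formula, and the proof there computes $r_t$. We have stated them separately because, when $\delta>0$, a point $(t/\Lambda,r_t)$ can lie strictly above the envelope.

\begin{exmp}
\label{ex:two}
Take the users and caches of Example~\ref{ex:one}, with $q=2$ and $\delta=1$. Here $k_2=11$, $k_3=3$ and $k_4=0$. A binary linear code corrects one error exactly when its parity check columns are nonzero and distinct, so $N_2[k,3]$ is the least $n$ with $2^{n-k}\ge n+1$. Hence $r_2=15/6$, $r_3=6/4$ and $r_4=0$. At $\gamma=3/4$, SC prefetching with $t=3$ has peak rate $3/2$, while equal shares of $t=2$ and $t=4$ give $5/4$.
\end{exmp}

\section{Further Consequences}
\label{sec:more}
The proof of the main theorem is complete. This section draws two more results from \eqref{eq:sum} and \eqref{eq:first}.

\subsection{Joint Delivery of Blocks}
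Under memory sharing, one code can protect the sums of all the blocks at once. This is optimal among linear schemes.

\begin{thm}
\label{thm:joint}
Let $N\ge K$, and fix a memory sharing placement with block counts $m_0,\ldots,m_\Lambda$. The peak rate over all linear $\delta$-error correcting delivery schemes for this placement is
$$\frac{1}{F}\,N_q\Big[\sum_t m_tk_t,\,2\delta+1\Big].$$
\end{thm}
\begin{IEEEproof}
Repeat the proof of Theorem~\ref{thm:equiv} with $S$ replaced by the product of the message spaces of all blocks, which has dimension $\sum_t m_tk_t$. In (a), form the sums \eqref{eq:sum} in every block. In (b), fill every block by \eqref{eq:first}. In each block, cache $\lambda$ holds only zeros and entries $s_{\cQ}$ with $\min\cQ<\lambda$. Step $\lambda$ can therefore still be carried out, and it returns the entries with $\min\cQ=\lambda$ of all blocks together.
\end{IEEEproof}

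In Example~\ref{ex:two}, two blocks with $t=2$ delivered jointly have rate $N_2[22,3]/12=27/12$, compared with $30/12$ for separate delivery.

\subsection{Generalized Independence Number and Min-Rank}
For completeness we recover \cite[Theorem~1]{KDTR}. The index coding problem induced by $\MSC$ and $\mathbf{d}$ has the subfiles as its messages. It has one receiver for each user and each subfile that the user wants and lacks. Receiver $i$ demands a message $f(i)$ and holds the set $\mathcal{X}_i$ of messages in the user's cache.

The following notions are from \cite{DSC}. A set of messages is a \emph{generalized independent set} if each of its nonempty subsets contains $f(i)$ and avoids $\mathcal{X}_i$ for some receiver $i$. The largest size of such a set is $\alpha$. The \emph{min-rank} $\kappa$ is the least rank of a matrix whose $i$th row is $\mathbf{e}_{f(i)}+\mathbf{v}_i$, where $\mathbf{e}_{f(i)}$ is a unit vector and $\mathbf{v}_i$ is supported in $\mathcal{X}_i$.

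\begin{thm}
\label{thm:alpha}
For SC prefetching with parameter $t$ and distinct demands, $\alpha=\kappa=k_t$.
\end{thm}
\begin{IEEEproof}
In any nonempty subset of the $k_t$ subfiles assigned in \eqref{eq:first}, choose a member for which $\lambda=\min\cQ$ is least. It is demanded at cache $\lambda$, and that cache holds no assigned subfile with $\min\cQ\ge\lambda$. Hence $\alpha\ge k_t$.

Each receiver $i$ decodes from one of the $k_t$ coordinates of the sums \eqref{eq:sum}, and the coefficient vector of that coordinate has the form $\mathbf{e}_{f(i)}+\mathbf{v}_i$. The resulting matrix has at most $k_t$ different rows. Hence $\kappa\le k_t$.

It remains to check the known inequality $\alpha\le\kappa$ \cite{KTR}. Let $\mathbf{z}\ne0$ be supported in a generalized independent set $H$. Some receiver $i$ has $z_{f(i)}\ne0$ and $\mathbf{z}=0$ on $\mathcal{X}_i$, so $(\mathbf{e}_{f(i)}+\mathbf{v}_i)\cdot\mathbf{z}\neq0$. Thus the columns indexed by $H$ are linearly independent in every matrix of the above form.
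\end{IEEEproof}

\section{Conclusion}
For SC prefetching and distinct demands, serving all users in the presence of $\delta$ errors takes exactly as many transmissions as sending $k_t$ symbols to one receiver without a cache. The sums \eqref{eq:sum} give one direction and their first terms give the other. For $N\ge K$, the optimality of concatenation and the linear peak rate of \cite{KDTR} follow at once. The optimal rate for a given demand vector with repeated files is not determined here.

\end{document}
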